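# Audit-SL: Split Learning at the Optimal Attack-Free Rate under Any Number of Malicious Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pigeon-SL protects split learning (SL) against $N$ malicious clients out of $M$ by training $N+1$ clusters and keeping the one with the lowest validation loss. After $T$ rounds, its bound on the squared gradient norm is $O((\kappa\Delta+\sigma^2+M\delta^2)/\sqrt T)$. Here $\kappa$, $\Delta$, $\sigma^2$ and $\delta^2$ measure smoothness, initial suboptimality, gradient noise and heterogeneity. We present Audit-SL, which uses the same $T$ turns of $EB$ samples per client and achieves
$$O\left(\sqrt{\frac{\kappa\Delta\sigma^2}{(M-N)EBT}}+\frac{\kappa\Delta}{\sqrt{M-N}\,T}\right)$$
for every $N<M$, with no assumption on heterogeneity. For large $T$, this matches a lower bound for zero-respecting protocols that holds even when the honest clients are known. On finite local datasets the rate is $O(1/T)$. Audit-SL runs in polynomial time and evaluates $O(M\log^2(MT))$ validation losses in total, instead of $(N+1)T$. With noisy validation and a constant malicious fraction, this count is also optimal up to logarithms.

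## I. Introduction

Edge devices hold data that is often too private or too large to send to a server. Split learning (SL) [2] trains on such data by cutting a network in two. Clients take turns running the first part, and an access point (AP) runs the second. Since all turns modify one model, a single malicious client can undo the work of the others.

Park, Quek and Seo [1] addressed this with Pigeon-SL. Among $N+1$ disjoint clusters, at least one is honest. Keeping the cluster of lowest validation loss therefore does at least as well as one honest cluster. Their Theorem 1 gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla L(\theta^t)\|^2\le\frac{144\kappa\Delta+\sigma^2+3M\delta^2}{\sqrt T}+O(1/T).\tag{1}$$
The leading term gains nothing from more clients or more samples per turn, and it grows with heterogeneity. Most of the training is discarded, and validation is needed in every round.

We show that all of these costs can be avoided. The true gradient is one fixed linear combination of the clients' gradients, so each measured change in the loss gives a linear equation for its $M$ weights. Audit-SL fits these equations while it trains. An attack that spoils a stretch of training also reveals a new equation, so only about $M$ such attacks can succeed.

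The result concerns a new protocol, which combines client-side gradients as SplitFed [3] combines client-side models. Remark 2 explains how to keep these vectors from the AP when $N<M/2$.

### A. Related Work

*1) Split and Sequential Learning:* Li and Lyu [4] analyzed sequential training without attacks. SCAFFOLD-M [5] removes the heterogeneity assumption under client sampling, also without attacks.

*2) Robust Distributed Learning:* Without trusted information, heterogeneity causes an error that does not vanish [6], [7]. Byz-VR-MARINA-PP [8] combines variance reduction, clipping and client sampling. It retains such an error and needs an honest majority. Server data allows a malicious majority [9]–[11], and ByGARS [12] and MeritFed [13] use it to learn aggregation weights.

The closest guarantee we know is that of AutoBant [14]. It already has the optimal noise term and, unlike ours, lets the malicious set change over time. However, its bound keeps a heterogeneity error, and it minimizes the validation loss over all mixtures of the reports at every step.

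**Table I.** Orders of the bounds with $T$ turns per client. Here $H=M-N$, $\mathcal N_m=\sqrt{\kappa\Delta\sigma^2/(mEBT)}$, and validation is exact.

| Method | Malicious clients | Bound | Validation |
|---|---|---|---|
| Sequential SGD [4] | none | $\mathcal N_M+\big(\frac{\kappa\Delta\delta}{\sqrt MT}\big)^{2/3}+\frac{\kappa\Delta}T$ | none |
| SCAFFOLD-M [5] | none | $\mathcal N_M+\frac{\kappa\Delta}{M^{1/3}T}$ | none |
| Pigeon-SL [1] | $N<M$ | $\frac{\kappa\Delta+\sigma^2+M\delta^2}{\sqrt T}$ | $(N+1)T$ losses |
| AutoBant [14] | $N<M$ | $\mathcal N_H+\frac{\kappa\Delta}T+\delta^2$ | $T$ minimizations |
| **Audit-SL** | $N<M$ | $\mathcal N_H+\frac{\kappa\Delta}{\sqrt HT}$ | $O(M\log^2(MT))$ losses |

*3) Borrowed Tools:* Our gradient estimator is assembled from SVRG [15], SARAH [16], the normalized steps of SPIDER [17], and nested reference points [18]. The determinant argument comes from online regression [19], [20]. Gaussian finite differences appear in [21], and selecting the output after training appears in [22].

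The lower bound on the rate adapts the chain method of [23], [24]. Its two terms are known for standard gradient oracles [24], [25]. We prove a version that also covers local steps and validation.

### B. Contributions, Organization and Notations

*1) Summarized Contributions:*

- We give an audit that uses only loss values and makes a variance-reduced, client-sampled method robust to any $N<M$, at a constant-factor cost in turns. Its cost does not depend on heterogeneity or on the size of malicious reports.
- We replace (1) by the optimal rate and drop the heterogeneity assumption. The rate becomes $O(1/T)$ for finite datasets and $O(T^{-2/3})$ for mean-square smooth sample losses.
- We reduce the number of validation losses to $O(M\log^2(MT))$, and show that nearly $N$ are necessary when validation is noisy.

*2) Organization:* Section II gives the model, Section III the protocol, and Section IV the guarantees. Section V concludes. Proofs are in the appendices.

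*3) Notations:* We write $[a]=\{1,\dots,a\}$ and $e_m$ for a standard basis vector. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\operatorname{rms}(x)=(\mathbb E\|x\|^2)^{1/2}$.

## II. System Model

An AP and $M\ge2$ clients train a split model $\theta\in\mathbb R^d$, starting from $\theta^1$. A fixed, unknown set $\mathcal H$ of at least $H=M-N\ge1$ clients is honest. Client $m\in\mathcal H$ has local loss $L_m(\theta)=\mathbb E_{s}\,\ell(s;\theta)$, where $s$ is drawn from its data. The objective is
$$L=\sum_{m\in\mathcal H}w_m^*L_m,\qquad w^*=\mathbf 1_{\mathcal H}/|\mathcal H|\in\mathbb R^M.\tag{2}$$

A *turn* consists of the split forward and backward passes for $E$ mini-batches of size $B$. Pigeon-SL gives each client $T$ turns, and we keep this budget. In Audit-SL the model stays fixed during a turn. The turn produces a *report* $G_m(\theta)$, the average of its $EB$ sample gradients.

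Malicious reports are arbitrary. They may depend on all the data and on the entire past, but not on future random draws. This covers the three attacks considered in [1].

A *validation call* takes two models and returns
$$\operatorname{Val}(\theta,\theta')=\tilde L(\theta)-\tilde L(\theta'),$$
where $\tilde L$ is the validation loss used for that call. As in the analysis of [1], validation is carried out faithfully.

**Remark 1 (The objective).** The proof in [1] identifies the validation loss with $L$ in its Lemma 2. When bounding its term (B), it also uses that an honest cluster has expected gradient $\nabla L$. Its setting is therefore (2) with $\tilde L=L$.

Bound (1) can fail if $L$ includes the malicious clients' data. Take two clients with losses $\kappa\theta^2/2\pm\delta\theta$, and let the malicious one imitate the honest one. Pigeon-SL then approaches a point where the two-client average has gradient of magnitude $\delta$.

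## III. Audit-Based SL

### A. Illustrative Example

Suppose that three clients report exact gradients, except that the third may lie. Let $V$ be the matrix whose columns are the reports. Whatever the third column is, $\nabla L=Vw^*$ with $w^*=(1/2,1/2,0)^{\mathsf T}$.

The slope of $L$ in a direction $u$ equals $u^{\mathsf T}Vw^*$, which is a linear equation for $w^*$. Let the AP train with any weights $w$ that satisfy all equations seen so far. An equation that contradicts $w$ is linearly independent of the earlier ones. Hence the AP is contradicted at most three times, however long it trains. It never needs to identify the liar.

The full protocol extends this argument to noisy reports, sampled clients and rare measurements.

### B. Learning Process in Audit-SL

Let $\mathcal R$ be the rate defined in (6) below. Put
$$Z=MT,\quad C_0=2\cdot10^4,\quad\bar\sigma^2=\frac{\sigma^2}{EB},\quad\epsilon^2=C_0\mathcal R,\quad S=\frac{\kappa\Delta}{\epsilon^2}.$$
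If $S<1$, the protocol returns $\theta^1$. Otherwise it sets
$$P=\lceil32\ln(2S)\rceil,\quad K=\lceil S/P\rceil,\quad Q=\lceil C_0M\ln Z\rceil,\quad\tau=400\epsilon,\quad\Lambda=K\epsilon^2/\kappa,$$
$$p=\lceil\max\{H^{1/4},\bar\sigma/\epsilon\}\rceil,\quad q=\lceil H/p^2\rceil,\quad r=\lceil p^2/H\rceil,\quad n=\lceil Mp^2/H\rceil.$$

Training has $P$ *phases*, and only the model passes from one phase to the next. Within a phase, the model follows a piecewise linear path $\theta(t)$, $0\le t\le K$, with speed at most $\epsilon/\kappa$. The clock $t$ is internal to the AP. Clients are called only at integer times.

The AP keeps one gradient estimate per client, as a column of a $d\times M$ matrix. For fresh independent uniform indices $m_1,\dots,m_{n'}\in[M]$, define
$$D_{n'}(\theta,a)=\frac M{n'}\sum_{j=1}^{n'}\big(G_{m_j}(\theta)-G_{m_j}(a)\big)e_{m_j}^{\mathsf T}.\tag{3}$$
Each summand costs two turns. At time $k\in\{0,\dots,K-1\}$, with $k'=k\bmod q$, the AP performs four steps.

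1. *Refresh.* If $k'=0$, every client takes $r$ turns at $\theta(k)$. Its average report becomes its column of a matrix $U$. Set the anchor $a=\theta(k)$.
2. *Anchor move.* If $k'>0$ and $p$ divides $k'$, add $D_{pn}(\theta(k),a)$ to $U$. Then set $a=\theta(k)$.
3. *Estimate.* Set $\tilde V_k=U+D_n(\theta(k),a)$.
4. *Clip.* Project each column of $\tilde V_k$ onto the ball of radius $Z^3\epsilon$ around the same column of $\tilde V_0$. The result is $V(t)$ for $k\le t<k+1$.

### C. Learning the Weights without Identifying Malicious Clients

A *probe* at $\theta$ draws $u\sim\mathcal N(0,I_d)$ and returns $u$ together with
$$y=\frac{\operatorname{Val}(\theta+hu,\theta)}h,\qquad h=\frac{2\epsilon}{\kappa_o\|u\|^2},\tag{4}$$
where $\kappa_o$ is the smoothness constant of $\tilde L$.

Divide the phase into $Q$ blocks of equal length. The first half of block $i$ is denoted $I_i$, and these halves form the *training time*. Write $\langle\cdot\rangle_i$ for the time average over $I_i$. During $I_i$ the model travels at most $\rho=K\epsilon/(2Q\kappa)$.

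Each block produces two equations, stored as $X_i\in\mathbb R^{2\times M}$ and $y_i\in\mathbb R^2$. Define
$$\Phi_i(w)=\epsilon^2\|w\|^2+Z^{-6}\|\tilde V_0w\|^2+\sum_{j\le i}\|y_j-X_jw\|^2.\tag{5}$$
Block $i$ uses $w_i=\arg\min\Phi_{i-1}$ and proceeds as follows.

1. *Training.* On $I_i$, move with velocity $-(\epsilon/\kappa)v(t)$, where $v(t)=V(t)w_i/\|V(t)w_i\|$ and $0/0=0$. Let $\theta_i^-$ and $\theta_i^+$ be the first and last points.
2. *Path audit.* Set $y_{i,1}=\operatorname{Val}(\theta_i^-,\theta_i^+)/\rho$. The first row of $X_i$ is $\langle v^{\mathsf T}V\rangle_i$.
3. *Spot audit.* Now draw $t_i$ uniformly from $I_i$ and probe at $\theta(t_i)$, obtaining $u_i$ and $y_{i,2}$. The second row of $X_i$ is $u_i^{\mathsf T}V(t_i)$.
4. *Keep or undo.* If $y_{i,1}\ge0$, stay at $\theta_i^+$ during the second half of the block. Otherwise use that half to return to $\theta_i^-$ along a straight line at constant speed.

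The path audit catches reports that promise a descent that does not occur. The spot audit catches reports that hide a large gradient. Undoing a block gradually keeps the honest estimates accurate, whatever path the attackers induce. The second term of (5) removes all dependence on heterogeneity: the columns of $\tilde V_0$ may be arbitrarily large, but $\tilde V_0w^*$ is not.

### D. Selecting the Output

After each phase, the AP calls $\operatorname{Val}(\theta(0),\theta(K))$ $P$ times. If at least half of the values are at least $2\Lambda$, the next phase starts at $\theta(K)$. Otherwise it starts at $\theta(0)$.

After the last phase, the AP makes up to $P$ trials. A trial draws a uniform time from the training time of the whole run and probes the corresponding model twice. It passes if both values satisfy $|y|\le28\tau$. The output $\hat\theta$ is the first model that passes.

If no trial passes, or if some client is about to exceed $T$ turns, the output is $\theta^1$.

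**Remark 2 (Complexity Analysis).** The protocol makes at most $P(2Q+P+2)=O(M\log^2Z)$ validation calls. Apart from network evaluations, the AP performs a number of arithmetic operations polynomial in $M$, $T$ and $d$.

Suppose that $N<M/2$, as holds whenever Pigeon-SL has at least two clients per cluster. Then the AP need not see client-side vectors. It relays the client-side part of each report to all clients, encrypted under their common key, and broadcasts its random draws and scalar coefficients. All honest clients then hold identical copies of the client-side state. The AP needs only inner products and validation activations from this state, and obtains them by majority vote. The run is unchanged, at the cost of extra client storage, computation and traffic.

## IV. Convergence Analysis of Audit-SL

We impose the first three assumptions of [1] on the honest clients only.

**(A1)** Each $L_m$ is $\kappa$-smooth. Also, $L(\theta^1)-\inf L\le\Delta$ with $\Delta>0$.

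**(A2)** Samples are drawn independently, and $\mathbb E\,\nabla\ell(s;\theta)=\nabla L_m(\theta)$.

**(A3)** $\mathbb E\|\nabla\ell(s;\theta)-\nabla L_m(\theta)\|^2\le\sigma^2$ for all $\theta$.

Assumption (A4) of [1] bounds the average of $\|\nabla L_m-\nabla L\|^2$ by $\delta^2$. Our upper bounds do not use it. We also relax exact validation.

**(V)** Each call uses a $\kappa_o$-smooth function $\tilde L$, drawn independently of the past, with $\mathbb E\|\nabla\tilde L(\theta)-\nabla L(\theta)\|^2\le\nu^2$ for all $\theta$.

The setting of [1] is $\nu=0$ and $\kappa_o=\kappa$. Condition (V) also allows fresh validation batches, or a fixed public validation loss whose gradient is within $\nu$ of $\nabla L$. Throughout the upper bounds we assume $T\ge400\ln(MT)$, and we put
$$\mathcal R=\sqrt{\frac{\kappa\Delta\sigma^2}{HEBT}}+\frac{\kappa\Delta}{\sqrt H\,T}+\nu^2.\tag{6}$$

**Lemma 1.** Condition on any history preceding a phase. With probability at least $3/4$, at least one of the following holds:

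1. $L(\theta(0))-L(\theta(K))\ge4\Lambda$.
2. $\|\nabla L(\theta(t))\|\le13\tau$ on at least a quarter of the phase's training time.

*Proof:* See Appendix B.

**Theorem 1.** Assume (A1)–(A3) and (V). There is an absolute constant $C$ such that the following hold for every $N<M$ and every attack. In each case, the protocol uses at most $T$ turns per client and $O(M\log^2(MT))$ validation calls.

**(a)** Audit-SL satisfies $\mathbb E\|\nabla L(\hat\theta)\|^2\le C\mathcal R$.

**(b)** Suppose that each honest $L_m$ is the empirical loss of at most $jEB$ samples, for an integer $j$ with $\lfloor T/j\rfloor\ge400\ln(MT)$. With full local gradients as reports,
$$\mathbb E\|\nabla L(\hat\theta)\|^2\le C\left(\frac{j\kappa\Delta}{\sqrt H\,T}+\nu^2\right).$$

**(c)** Suppose that $\mathbb E\|\nabla\ell(s;\theta)-\nabla\ell(s;\theta')\|^2\le\kappa^2\|\theta-\theta'\|^2$ at every honest client. With the modified refresh of Appendix C,
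$$\mathbb E\|\nabla L(\hat\theta)\|^2\le C\left[\left(\frac{\kappa\Delta\sigma}{HEBT}\right)^{2/3}+\frac{\sigma^2\ln(MT)}{HEBT}+\frac{\kappa\Delta}{\sqrt H\,T}+\nu^2\right].$$

*Proof:* See Appendix C.

For the lower bound, take $\theta^1=0$ and let the malicious clients stay idle. Call a coordinate *discovered* once some honest sample gradient is nonzero in it. Following [23], a protocol is *zero-respecting* if its output, and every point at which a gradient is computed, is supported on discovered coordinates. Local steps and unlimited validation calls at arbitrary points are allowed. Pigeon-SL and Audit-SL belong to this class.

**Theorem 2.**

**(a)** Let $H\ge2$, $\delta>0$ and $T\ge\sqrt H\kappa\Delta/\delta^2$. There is an instance with $\nu=0$, whose honest clients satisfy (A1)–(A4), on which every zero-respecting protocol with $T$ turns per client has
$$\|\nabla L(\hat\theta)\|^2\ge c\min\{\kappa\Delta,\mathcal R\}.$$
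Here $c>0$ is absolute, and the protocol may know $\mathcal H$.

**(b)** Let $\nu>0$ and $k=\min\{N,\lfloor M/2\rfloor\}\ge1$. Consider any protocol, with any number of turns, that guarantees $\mathbb E\|\nabla L(\hat\theta)\|^2\le\kappa\Delta/2$ under (A1)–(A3) and (V). Its worst-case number of validation calls is at least
$$\frac{k}{4\ln(1+2k\kappa\Delta/\nu^2)}.$$

*Proof:* See Appendix D.

**Remark 3 (Interpretation of the Bounds).** Since $2\sqrt{\kappa\Delta\sigma^2}\le\kappa\Delta+\sigma^2$, the leading term of (6) improves on (1) by a factor of order at least $\sqrt{HEB}$. The term $M\delta^2$ disappears. The experiments in [1] use one local epoch per turn, so Theorem 1(b) applies to that regime with $j=1$. There the rate improves from $1/\sqrt T$ to $1/(\sqrt H\,T)$.

## V. Conclusion

With $O(M\log^2(MT))$ validation losses, split learning can converge as fast as if the malicious clients had been removed in advance. This holds for a malicious majority and for arbitrarily heterogeneous data.

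The result is theoretical. Its constants are large, we report no experiments, and the protocol uses known bounds on $\kappa,\kappa_o,\Delta,\sigma,\nu$ and $N$. We have not determined the best rate for $T<\sqrt H\kappa\Delta/\delta^2$, or the best validation count for $N\ll M$.

## Appendix A: Useful Lemmas with Proofs

Smoothness gives $\|\nabla L(\theta^1)\|^2\le2\kappa\Delta=2S\epsilon^2$. This settles the case $S<1$, so assume $S\ge1$.

The choice of $\epsilon$ gives $\nu\le\epsilon$ and $S\le\sqrt HT/C_0$. Since $p^2\le4\max\{\sqrt H,\bar\sigma^2/\epsilon^2\}$, it also gives $Sp^2/H\le4T/C_0$. Together with $T\ge400\ln Z$, these imply
$$\begin{gathered}Z\ge5000,\qquad 23\le P\le\min\{32S,\,32\ln Z\},\qquad Q\le50Z,\\ PK\le33S\le Z/600,\qquad PKp^2/H\le132T/C_0.\end{gathered}\tag{7}$$
In Appendices A and B, expectations are conditional on the history before the phase.

**Lemma 2.** For every fixed $w$ supported on $\mathcal H$ and every $k$,
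$$\mathbb E\Big\|\tilde V_kw-\sum_mw_m\nabla L_m(\theta(k))\Big\|^2\le7H\|w\|^2\epsilon^2.$$
Consequently, for every $t\in[0,K)$,
$$\operatorname{rms}\big(\tilde V_{\lfloor t\rfloor}w^*-\nabla L(\theta(t))\big)\le4\epsilon.\tag{8}$$

*Proof:* Only honest reports enter $\tilde V_kw$. The points in each step are fixed before its clients and samples are drawn. Hence the error is a sum of martingale differences. One comes from the last refresh, one from each later anchor move, and one from the estimate step. Their variances add.

The refresh contributes at most $\|w\|^2\bar\sigma^2/r\le H\|w\|^2\epsilon^2$.

In each use of (3), the speed limit gives $\kappa\|\theta-a\|\le p\epsilon$. The conditional variance of $D_{n'}w$ is therefore at most
$$\frac M{n'}\|w\|^2(p^2\epsilon^2+2\bar\sigma^2)\le\frac{3n}{n'}H\|w\|^2\epsilon^2.$$
Since $q\le p^2$, fewer than $p$ anchor moves follow a refresh, and each has $n'=pn$. The estimate step has $n'=n$. The constants sum to at most $1+3+3=7$.

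For (8), use $H\|w^*\|^2\le1$. The gradient changes by at most $\epsilon$ in unit time, and $\sqrt7+1\le4$. ∎

**Lemma 3.** For points fixed before a call,
$$\operatorname{rms}\big(\operatorname{Val}(\theta,\theta')-L(\theta)+L(\theta')\big)\le\epsilon\|\theta-\theta'\|.\tag{9}$$
Let $g$ be fixed before a probe at $\theta$, and put $D=\|g-\nabla L(\theta)\|$. Then, for $x\ge0$,
$$\operatorname{rms}(y-u^{\mathsf T}g)\le D+2\epsilon,\qquad D\cdot\Pr\big(|y-u^{\mathsf T}g|\le x\big)\le2x+4\epsilon.\tag{10}$$

*Proof:* For (9), integrate $\nabla\tilde L-\nabla L$ along the segment and apply Minkowski's inequality.

By (4) and smoothness, $|y-u^{\mathsf T}\nabla\tilde L(\theta)|\le\epsilon$. Given $\tilde L$, the variable $u^{\mathsf T}(\nabla\tilde L(\theta)-g)$ is a centered Gaussian with standard deviation $\tilde D=\|\nabla\tilde L(\theta)-g\|$. Since $\operatorname{rms}(\tilde D)\le D+\epsilon$, the first bound in (10) follows.

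For $D>0$, Markov's inequality gives $\Pr(\tilde D<D/2)\le2\epsilon/D$. If $\tilde D\ge D/2$, the Gaussian lies in $[-x-\epsilon,x+\epsilon]$ with probability at most $2(x+\epsilon)/D$. Adding these gives the second bound. ∎

Call block $i$ *flagged* if $\|y_i-X_iw_i\|>\tau$, and let $F$ count the flagged blocks. Put
$$A_0=\epsilon^2I+Z^{-6}\tilde V_0^{\mathsf T}\tilde V_0,\qquad A_i=A_{i-1}+X_i^{\mathsf T}X_i.$$

**Lemma 4.** In every run,
$$F\le\log_2\frac{\det A_Q}{\det A_0}+\frac{2\Phi_Q(w^*)}{\tau^2}.$$

*Proof:* Write $z_i=y_i-X_iw_i$ and $\Sigma_i=I+X_iA_{i-1}^{-1}X_i^{\mathsf T}$. We have
$$\Phi_{i-1}(w)=\min\Phi_{i-1}+(w-w_i)^{\mathsf T}A_{i-1}(w-w_i).$$
Completing the square and applying the matrix determinant lemma give
$$\min\Phi_i-\min\Phi_{i-1}=z_i^{\mathsf T}\Sigma_i^{-1}z_i,\qquad\frac{\det A_i}{\det A_{i-1}}=\det\Sigma_i\ge1.$$
At most $\log_2(\det A_Q/\det A_0)$ blocks have $\det\Sigma_i>2$. In every other block $I\preceq\Sigma_i\preceq2I$, so a flag raises the minimum by more than $\tau^2/2$. The minima are nondecreasing, start at zero, and end at most at $\Phi_Q(w^*)$. ∎

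## Appendix B: Proof of Lemma 1

*Step 1: Honest columns are rarely clipped.* Apply Lemma 2 with $w=e_m$ for $m\in\mathcal H$. By (7),
$$\operatorname{rms}\big((\tilde V_k-\tilde V_0)e_m\big)\le(2\sqrt{7H}+K)\epsilon\le Z\epsilon.$$
Let $\mathcal G$ be the event that clipping changes no honest column during the phase. Markov's inequality and a union bound give $\Pr(\mathcal G^c)\le MKZ^{-4}\le Z^{-2}$. On $\mathcal G$, we have $V(t)w^*=\tilde V_{\lfloor t\rfloor}w^*$.

*Step 2: The true weights fit the equations.* Integrating along $I_i$ gives
$$\frac{L(\theta_i^-)-L(\theta_i^+)}\rho=\langle v^{\mathsf T}\nabla L\rangle_i.$$
Thus $y_{i,1}=\langle v^{\mathsf T}\nabla L\rangle_i+\xi_i$, where $\operatorname{rms}(\xi_i)\le\epsilon$ by (9).

Since $\|v\|\le1$, (8) shows that the first entry of $\mathbf 1_{\mathcal G}(y_i-X_iw^*)$ has rms at most $5\epsilon$. The time $t_i$ is independent of the path on $I_i$. So (8) and (10), with $g=\tilde V_{\lfloor t_i\rfloor}w^*$, bound the rms of the second entry by $6\epsilon$.

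The phase starts within distance $PK\epsilon/\kappa$ of $\theta^1$. Hence
$$\operatorname{rms}(\tilde V_0w^*)\le(4+\sqrt{2S}+PK)\epsilon\le Z\epsilon.$$
Substituting into (5),
$$\mathbb E[\mathbf 1_{\mathcal G}\Phi_Q(w^*)]\le(2+61Q)\epsilon^2\le63Q\epsilon^2.\tag{11}$$

*Step 3: Few blocks are flagged.* The definition of $A_0$ gives $\|\tilde V_0A_0^{-1/2}\|_F\le\sqrt MZ^3$. Clipping and $A_0\succeq\epsilon^2I$ give the same bound for $(V(t)-\tilde V_0)A_0^{-1/2}$. Therefore, whatever the reports are,
$$\|V(t)A_0^{-1/2}\|_F^2\le4MZ^6.$$
Each row of $X_iA_0^{-1/2}$ thus has expected squared norm at most $4MZ^6$. Apply the arithmetic–geometric mean inequality to the eigenvalues of $A_0^{-1/2}A_QA_0^{-1/2}$, and then Jensen's inequality. Using (7), we obtain
$$\mathbb E\log_2\frac{\det A_Q}{\det A_0}\le M\log_2(1+8QZ^6)\le8M\log_2Z\le\frac Q{1000}.$$
Use Lemma 4 and (11) on $\mathcal G$, and $F\le Q$ on $\mathcal G^c$. Then
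$$\mathbb EF\le\frac Q{Z^2}+\frac Q{1000}+\frac{126Q}{400^2}\le\frac{3Q}{1000}.$$

*Step 4: Few blocks use poor gradients.* Call block $i$ *wrong* if $\|V(t)w_i-\nabla L(\theta(t))\|>5\tau$ on at least a quarter of $I_i$. Let $F'$ count the wrong blocks.

Whether a block is wrong is determined before its spot audit. By (10), a wrong block is flagged with conditional probability at least
$$\frac14\left(1-\frac{2\tau+4\epsilon}{5\tau}\right)\ge\frac18.$$
Hence $\mathbb EF'\le8\,\mathbb EF$. By Markov's inequality, each of
$$F+F'\le Q/4,\qquad\sum_i|\xi_i|\le8Q\epsilon\tag{12}$$
fails with probability at most $1/8$.

*Step 5: The loss falls or the gradient is small.* Assume (12). Call block $i$ *steep* if $\|\nabla L(\theta(t))\|>13\tau$ on more than half of $I_i$. If fewer than $Q/2$ blocks are steep, the second alternative of the lemma holds.

Otherwise, at least $Q/4$ blocks are steep and neither wrong nor flagged. In each of them, $\|Vw_i\|\ge8\tau$ on at least a quarter of $I_i$. The first entry of $X_iw_i$ equals $\langle\|Vw_i\|\rangle_i$, so it is at least $2\tau$. As the block is not flagged, $y_{i,1}\ge\tau$.

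Blocks with $y_{i,1}<0$ are undone exactly. Therefore
$$L(\theta(0))-L(\theta(K))=\rho\sum_{i:\,y_{i,1}\ge0}(y_{i,1}-\xi_i)\ge Q\rho\left(\frac\tau4-8\epsilon\right)=46\Lambda.$$
This gives the first alternative. ∎

## Appendix C: Proof of Theorem 1

**Part (a).** We analyze the run without the limit of $T$ turns. Enforcing the limit adds at most $2\kappa\Delta$ times the probability of exceeding it.

*Turns.* Either $q=1$ and $r\le2p^2/H$, or $r=1$. In both cases,
$$r\lceil K/q\rceil\le1+2Kp^2/H.\tag{13}$$
By (7), refreshes cost each client at most $P+264T/C_0\le T/2$ turns in total.

A phase draws at most $2Kn$ client indices. The number of draws of a given client over the run is therefore binomial, with mean at most $4PKp^2/H\le T/24$. By Chernoff's bound, it reaches $T/4$ with probability at most $2^{-T/4}$. Each draw costs two turns. So the limit is exceeded with probability at most $M2^{-T/4}\le1/S$.

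*Phases.* By Lemma 1 and the Azuma–Hoeffding inequality, at least $P/2$ phases satisfy one of its alternatives, except with probability $e^{-P/8}$.

A phase displaces the model by at most $Q\rho$. By (9), each of its final validation calls has rms error at most $\Lambda/2$. It thus errs by more than $2\Lambda$ with probability at most $1/16$. The probability that at least half of these calls do so in some phase is at most $P2^P16^{-P/2}=P2^{-P}$.

Let $\mathcal E$ be the event that neither exception occurs. Each has probability at most $e^{-P/32}\le1/(2S)$, so $\Pr(\mathcal E^c)\le1/S$.

On $\mathcal E$, no retained phase increases $L$, and every phase that lowers $L$ by at least $4\Lambda$ is retained. There are at most $\Delta/(4\Lambda)=S/(4K)\le P/4$ phases of the latter kind. At least $P/4$ phases therefore satisfy the second alternative. It follows that $\|\nabla L\|\le13\tau$ on at least $1/16$ of all training time.

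*Output.* At such a point, (10) with $g=0$ gives $\operatorname{rms}(y)\le14\tau$. Both probes then pass with probability at least $(3/4)^2>1/2$. On $\mathcal E$, each trial thus passes with probability at least $1/32$. The expected number of trials is then at most $32$, and all trials fail with probability at most $1/(2S)$. Off $\mathcal E$ there are at most $P\le32S$ trials. Overall, the expected number of trials is at most $64$.

At every point $\theta$, (10) and the independence of the two probes give
$$\|\nabla L(\theta)\|^2\,\Pr(\theta\text{ passes})\le(56\tau+4\epsilon)^2\le(57\tau)^2.$$
Summing over trials and adding the cases in which $\theta^1$ is returned,
$$\mathbb E\|\nabla L(\hat\theta)\|^2\le64(57\tau)^2+2\kappa\Delta\left(\frac1{2S}+\frac1S+\frac1S\right)=O(\epsilon^2).$$

**Part (b).** Group $j$ turns into one exact local gradient. Apply part (a) with $\sigma=0$ and budget $\lfloor T/j\rfloor$.

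**Part (c).** Replace $\mathcal R$ by the bracket in (c), and take
$$p=\left\lceil\max\left\{H^{1/4},\sqrt{\sigma/(EB\epsilon)}\right\}\right\rceil.$$
Again $Sp^2/H\le4T/C_0$, so (7) holds. The proof of (a) used the estimator only through Lemma 2 and the count of turns. We verify these two facts for a modified estimator.

Use the same samples in both turns of each difference. A difference between $\theta$ and $a$ then has second moment at most $\kappa^2\|\theta-a\|^2$, and variance at most $\kappa^2\|\theta-a\|^2/(EB)$. Put
$$q'=\lceil HrEB/q^2\rceil,\qquad r'=1+\lfloor\bar\sigma^2/(H\epsilon^2)\rfloor.$$
Every $q'$-th refresh of a phase, beginning with the first, is performed as before with $r'$ turns per client. At any other refresh, each client averages $r$ differences between the current and previous refresh points. Its new column of $U$ is this average plus the value of that column just after the previous refresh.

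In Lemma 2, a refresh of the first kind contributes at most $H\|w\|^2\epsilon^2$. The following refreshes of the second kind together contribute at most
$$(q'-1)\frac{\|w\|^2q^2\epsilon^2}{rEB}\le H\|w\|^2\epsilon^2.$$
The anchor moves together, and the estimate step, each contribute at most the same amount. Thus Lemma 2 still holds.

Refreshes cost each client at most $2r\lceil K/q\rceil+r'\lceil K/(qq')\rceil$ turns per phase. Since $r/q\ge p^2/(2H)$, we have $qq'\ge p^2EB/2$. Also $\bar\sigma^2/\epsilon^2\le EBp^4$. By (13) and (7), the total over all phases is at most
$$3P+\frac{8PKp^2}H+\frac{P\bar\sigma^2}{H\epsilon^2}\le0.24T+\frac{1088T}{C_0}\le\frac T2.$$
The count of random draws is unchanged. ∎

## Appendix D: Proof of Theorem 2

Auxiliary symbols in this appendix are independent of those in Section III.

**Lemma 5.** There is an absolute constant $c_1\ge1$ with the following property. For all $n\ge1$ and $J\ge2$, there are functions $f_1,\dots,f_n$ of $x=(x_1,\dots,x_J)\in(\mathbb R^n)^J$, with average $f$, such that:

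1. $f(0)-\inf f\le28J$.
2. $f$ is $c_1$-smooth, each $f_i$ is $c_1\sqrt n$-smooth, and $\|\nabla f_i-\nabla f\|\le c_1\sqrt{n-1}$.
3. If $x_J=0$, then $\|\nabla f(x)\|\ge1/2$.
4. Suppose that $|\operatorname{supp}x_j|\le n/2$ and all later blocks of $x$ vanish. Then all blocks of $\nabla f_i(x)$ after $j$ vanish, and its block $j$ is supported on $\operatorname{supp}x_j\cup\{i\}$.

*Proof:* Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. Let $u=\mathbf 1/\sqrt n$ and define
$$\chi(z)=\psi(\|z\|^2/36),\quad W(z)=\chi(z)(28-\|z-u\|^2),\quad\omega_i(z)=2\chi(z)(\sqrt n\,e_i-u)^{\mathsf T}z.$$
Put $g_0=1$, $g_j=\psi(\|x_j-u\|^2)$ and $s_j=\sum_{k\ge j}g_k$. Set
$$f=\sum_{j=1}^J\left[\tfrac12(\|x_j\|-2)_+^2-g_{j-1}W(x_j)\right],\qquad f_i=f-\sum_{j=1}^Jg_{j-1}e^{-s_j}\omega_i(x_j).$$
The $\omega_i$ sum to zero, so $f$ is the average of the $f_i$. Since $0\le W\le28$, property 1 holds.

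For property 2, let primes denote derivatives along a unit direction $(v_1,\dots,v_J)$. Put $v_0=0$ and $\zeta_j=\|v_{j-1}\|+\|v_j\|$, so that $\sum_j\zeta_j^2\le4$. Let $\lesssim$ hide constants depending only on $\psi$. The sum of the penalties $\frac12(\|x_j\|-2)_+^2$ is $1$-smooth, and $|(g_{j-1}W(x_j))''|\lesssim\zeta_j^2$. Hence $f$ is $O(1)$-smooth.

Each $g_j$ is nonnegative with bounded Hessian, so $|g_j'|\lesssim\sqrt{g_j}\,\|v_j\|$. Therefore $|s_j'|\lesssim\sqrt{s_j}$ and $|s_j''|\lesssim1$. It follows that $e^{-s_j}$ and its first two derivatives are $O(e^{-s_j/2})$. Likewise, $g_{j-1}\omega_i(x_j)$ and its first two derivatives are $O(\sqrt{n-1}\,(g_{j-1}+\zeta_j^2))$. Finally, $g_{j-1}=s_{j-1}-s_j\le1$ gives
$$\sum_jg_{j-1}e^{-s_j/2}\le e^{1/2}\int_0^\infty e^{-s/2}\,ds\lesssim1.$$
The first two derivatives of $f_i-f$ are thus $O(\sqrt{n-1})$, which proves property 2.

For property 3, take the first $j$ with $\|x_j-u\|>1/2$. Then $g_{j-1}=1$. Differentiate $f$ in block $j$ along the unit vector pointing from $u$ to $x_j$. Along this direction $g_j$, $\chi$ and $W$ do not increase, and the penalty does not decrease. So every term of $f$ has a nonnegative derivative. If $\|x_j\|\le3$, the term $-W(x_j)$ contributes $2\|x_j-u\|>1$. Otherwise the penalty contributes at least
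$$(\|x_j\|-2)\frac{\|x_j\|-1}{\|x_j\|+1}\ge\frac12.$$

For property 4, we have $\|x_k-u\|^2\ge1/2$ for all $k\ge j$. Hence $g_k$ and $\nabla g_k$ vanish for these $k$, and $s_j=0$. The later blocks of $\nabla f_i$ are therefore zero. Block $j$ is a multiple of $x_j$ minus $g_{j-1}\nabla(W+\omega_i)(x_j)$. The claim follows from
$$(W+\omega_i)(z)=\chi(z)\big(27-\|z\|^2+2\sqrt n\,z_i\big).\qquad∎$$

**Part (a).** Take exactly $H$ honest clients, with sample losses of the form $\eta\lambda f_i(\theta/\lambda)$. Call the first block with at most $n/2$ discovered coordinates the *front*.

By property 4 and induction, nothing beyond the front is discovered. A gradient of $f_i$ can discover only coordinate $i$ within the front. Moving the front to block $J$ takes more than $n(J-1)/2$ such discoveries. Until then, property 3 gives $\|\nabla L(\hat\theta)\|^2\ge\eta^2/4$.

*The second term of (6).* Let $n=H$ and $J=4T+1$, and give the $i$-th honest client only $f_i$. Set
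$$\lambda=\frac{c_1\sqrt H\,\eta}\kappa,\qquad\eta^2=\frac{\kappa\Delta}{28c_1^2\sqrt H\,J}.$$
The local losses are $\kappa$-smooth, the initial gap is at most $\Delta$, and there is no sampling noise. The heterogeneity is at most $c_1^2H\eta^2\le\delta^2$.

A turn makes at most two discoveries in the front. Indeed, if the first advances the front, the second leaves the new front with only $1\le n/2$ discovered coordinate. The total is at most $2HT=n(J-1)/2$. The error is therefore $\Omega(\kappa\Delta/(\sqrt HT))$.

*The first term of (6).* Assume $\sigma>0$ and put $X=HEBT$. Let every honest client sample uniformly from $f_1,\dots,f_n$, with
$$n=\left\lceil\sqrt{\frac{X\sigma^2}{\kappa\Delta}}\right\rceil,\quad J=\left\lceil\frac{2X}n\right\rceil+1,\quad\lambda=\frac{c_1\eta}\kappa,\quad\eta^2=\frac{\min\{\kappa\Delta,\sqrt{\kappa\Delta\sigma^2/X}\}}{112c_1^2}.$$
All local losses equal $L$ and are $\kappa$-smooth. The variance is at most $c_1^2(n-1)\eta^2\le\sigma^2$. Since $J\le4\max\{1,X/n\}$, the initial gap is at most $\Delta$. Only $X\le n(J-1)/2$ honest sample gradients are computed, so the error is at least $\eta^2/4$.

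The harder of the two instances proves part (a).

**Part (b).** Work in $\mathbb R^k$ with $\theta^1=0$ and $a^2=2\kappa\Delta/k$. Form $k$ disjoint pairs of clients. The two clients in pair $j$ have losses
$$\frac\kappa2\|\theta\|^2\mp(M-k)a\theta_j.$$
All other clients are honest and have loss $\kappa\|\theta\|^2/2$. A uniform vector $b\in\{\pm1\}^k$ selects the honest member of each pair, so that
$$L(\theta)=\frac\kappa2\|\theta\|^2-a\,b^{\mathsf T}\theta.$$
The initial gap is $\Delta$. Each malicious client behaves honestly for its own loss, so reports carry no information about $b$.

Let $\tilde L(\theta)=L(\theta)+\xi^{\mathsf T}\theta$, with a fresh $\xi\sim\mathcal N(0,\nu^2I_k/k)$ for each call. This satisfies (V). A call reveals only $a\,b^{\mathsf T}e$ for a chosen unit vector $e$, plus Gaussian noise of variance $\nu^2/k$. The squared signal is at most $2\kappa\Delta$. By the capacity bound for the Gaussian channel, each call adds at most $\frac12\ln(1+2k\kappa\Delta/\nu^2)$ nats of information about $b$.

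Each coordinate in which the sign of $\hat\theta$ differs from $b$ contributes at least $a^2$ to $\|\nabla L(\hat\theta)\|^2$. An expected error of at most $\kappa\Delta/2=a^2k/4$ thus allows at most $k/4$ wrong signs on average. Let $h_2$ be the binary entropy in nats. Fano's inequality for each coordinate and the concavity of $h_2$ give
$$I(b;\hat\theta)\ge k\big(\ln2-h_2(1/4)\big)\ge k/8.$$
Comparing the two information bounds proves part (b). ∎

## References

[1] S. Park, T. Q. S. Quek, and H. Seo, "Pigeon-SL: Robust split learning framework for edge intelligence under malicious clients," arXiv:2508.02235.

[2] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, 2018.

[3] C. Thapa et al., "SplitFed: When federated learning meets split learning," *AAAI*, 2022.

[4] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," *NeurIPS*, 2023.

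[5] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," *ICLR*, 2024.

[6] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," *ICLR*, 2022.

[7] Q. Shi et al., "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337.

[8] G. Malinovsky, P. Richtárik, S. Horváth, and E. Gorbunov, "Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences," arXiv:2311.14127.

[9] C. Xie, S. Koyejo, and I. Gupta, "Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance," *ICML*, 2019.

[10] X. Cao et al., "FLTrust: Byzantine-robust federated learning via trust bootstrapping," *NDSS*, 2021.

[11] W. Liu et al., "High dimensional distributed gradient descent with arbitrary number of Byzantine attackers," arXiv:2307.13352.

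[12] J. Regatti, H. Chen, and A. Gupta, "ByGARS: Byzantine SGD with arbitrary number of attackers," arXiv:2006.13421.

[13] N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov, "Federated learning can find friends that are advantageous," arXiv:2402.05050.

[14] G. Molodtsov et al., "Bant: Byzantine antidote via trial function and trust scores," arXiv:2505.07614.

[15] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NeurIPS*, 2013.

[16] L. M. Nguyen et al., "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[17] C. Fang et al., "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[18] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," arXiv:1806.07811.

[19] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Mach. Learn.*, 2001.

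[20] N. Cesa-Bianchi, A. Conconi, and C. Gentile, "A second-order perceptron algorithm," *SIAM J. Comput.*, 2005.

[21] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, 2017.

[22] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[23] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[24] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[25] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.
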